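# Suggesting Breaks Without Experiments: What No-Break Logs Guarantee About Long-Term Engagement

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompting users to take breaks can raise their long-term engagement. The existing method for learning when to do so needs a model of latent user dynamics and experiments that expose users to breaks. We ask what can be guaranteed with neither, from logs in which no break was ever shown. We allow arbitrary hidden dynamics, and assume that visits have an intensity and that a break acts only by withholding content. For logs that forget their distant past, we determine the best guarantee exactly. It is an explicit transform of the generating function of logged visit counts, and it is attained by breaking at random with a constant probability. Conversely, every such log distribution is produced by a user on whom no adaptive policy does better, even with full knowledge of that user. We also give the sharp finite-horizon bound from the distribution of counts, and procedures for learning both bounds. For Lotka-Volterra users, the optimal breaking rate is a function of the variance-to-mean ratio of no-break counts.

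## 1. Introduction

Content both builds habits and exhausts interest, so a platform can sometimes gain engagement by showing less of it. Saig and Rosenfeld (2023) made this precise by modeling the user as a Lotka-Volterra (LV) system. They showed that breaks help when a ratio of two latent parameters exceeds 2. They then learned a constant breaking probability by fitting the LV equilibrium curve to experimental data.

This leaves three questions. Their guarantee degrades with the distance between real users and the LV model, so when do breaks help in general? Their benchmark is the best stationary policy, so what could adaptive policies add? And their method needs experiments, so can anything be learned from the logs a platform already holds?

The last question looks hopeless, since those logs contain no breaks and the user's state is hidden. But a break resembles something that logs contain in abundance: a moment when the user might have consumed content and, by chance, did not. A user whose counts vary less than a Poisson variable must be making up for such lulls, and will make up for breaks in the same way.

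Our first goal is to turn this observation into a guarantee. Let $N_T$ be the number of visits in a no-break log of length $T$. Breaking with probability $p$ gives an engagement rate of at least

$$J_T(p)=-\frac{1}{pT}\log \mathbb E\big[(1-p)^{N_T}\big],$$

whatever the hidden dynamics. This follows from a short change of measure.

Our second goal, and our main result, is the converse (Theorem 5.1). For any log distribution that forgets its distant past, the number $\max_p\lim_T J_T(p)$ is **exactly** the largest long-term engagement that can be guaranteed. We construct a user who reproduces the full joint distribution of the logged timestamps, and on whom no policy earns more. So the fine structure of the logs, adaptive scheduling, experimentation and access to the hidden state all add nothing to the worst-case guarantee. This gives a model-free criterion for when breaks must help, and a model-free justification for stationary policies.

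Finally, we return to LV users. Their phase transition lies exactly where the variance of no-break counts equals the mean. Near this transition, our model-free bound certifies almost all of the gain that the LV model predicts.

### 1.1 Broader Perspective

Experiments on breaks are interventions in people's habits, so it is useful to know what can be settled before running one. Our results separate the logs that already prove a benefit from those that cannot. The evidence lies in fluctuations, which equilibrium analysis discards.

### 1.2 Related Work

**User dynamics.** Besides Saig and Rosenfeld (2023), work on bandits studies recovery, satiation and evolving preferences (Kleinberg and Immorlica, 2018; Leqi et al., 2021; Khosravi et al., 2023). These works posit a structure for the dynamics and learn by intervening.

**Causal inference.** Likelihood ratios between point processes identify the effects of interventions when there is no hidden confounding (Røysland, 2011; see also Ryalen et al., 2026). Incremental interventions avoid overlap assumptions (Kennedy, 2019). Sensitivity analyses and robust policy learning allow confounding of bounded strength (Shen et al., 2026; Kallus and Zhou, 2018). We place no bound on confounding.

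**Fluctuation and response.** Bounding a response by unperturbed fluctuations is a known idea in statistical physics (Di Terlizzi and Baiesi, 2019; Dechant and Sasa, 2020), including for jump processes with memory (Zheng and Lu, 2026). Our Lemma 3.1 is an identity of the type of Jarzynski (1997), and its inequality is an instance of the Dechant–Sasa bound. To our knowledge the converse is new: attainment for every prescribed forgetful log distribution, against all feedback policies.

**Probabilistic tools.** Theorem 3.3 reduces the finite-horizon problem to the barrier embedding of Root (1969), whose extremal property is due to Rost (1976); see also Gassiat et al. (2021). The main construction uses Doob's $h$-transform, exponential test martingales, and Burke's (1956) theorem on queues.

## 2. Problem Setting

A user visits the platform at random times. Each visit is either *served* with content from a fixed recommendation policy or answered with a *break*. Let $H_t$ be the set of served times up to $t$. Let $V_t$ count all visits and let $N_t=|H_t|$ count served visits.

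**Breaking policies.** A policy $\psi$ decides at each visit whether to break. It may be randomized and may depend on the entire past. The *stationary policy* $p$ breaks independently with probability $p$, and we write $q=1-p$.

**Engagement.** Each visit earns 1, and each served visit earns a further $\sigma\ge0$. The engagement rate is

$$\mathrm{LTER}_T(\psi)=\tfrac1T\,\mathbb E_\psi[V_T+\sigma N_T].$$

The case $\sigma=0$ is the objective of Saig and Rosenfeld.

### 2.1 Engagement Dynamics

A *user* consists of a hidden random element $\omega$ and a measurable function $\Lambda\ge0$. Given $\omega$ and the past, visits arrive with intensity

$$\Lambda_t=\Lambda(t,H_{t-},\omega). \tag{1}$$

We require $\Lambda$ to be locally integrable in $t$ for each fixed finite history and each $\omega$. We write $A_t=\int_0^t\Lambda_s\,ds$, so that $\mathbb E_\psi V_T=\mathbb E_\psi A_T$.

The element $\omega$ may encode traits, moods, outside events and the randomness of the recommender. The dependence on $H$ may encode any form of habit or fatigue. The substantive assumption in (1) is that a visit answered with a break leaves no trace on the user. The continuous LV model makes the same assumption.

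We assume that counts are finite when there are no breaks. If another policy causes infinitely many served visits in finite time, we set $V=N=A=\infty$ from then on.

### 2.2 Logs

The *log law* $P$ of a user is the distribution of visit times under $p=0$. It is all that no-break timestamps can reveal. Users with the same log law can respond very differently to breaks.

Our finite-horizon results hold for every log law. For long-term results we use the following condition, with the convention $0^0=1$.

**Definition 2.1.** Suppose $P$ has an intensity $\lambda^P(t,h)\le M$ with respect to its own history. For a history $h$ on $[0,t]$, let $P_h$ be the law of its continuation, and let $N$ be the count in $(t,t+L]$. We call $P$ *forgetful* if there are a constant $\bar c$ and a function $\kappa$ such that, as $L\to\infty$ and uniformly in $(t,h)$,

$$N/L\to\bar c\ \text{ in probability},\qquad -\tfrac1L\log\mathbb E_h[x^N]\to\kappa(x)\ \text{ for each }x\in[0,1).$$

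This condition concerns the logs only. It assumes nothing about stability or mixing under breaks.

Hidden Markov models give examples. Suppose visits are marked transitions of a finite chain with generator $D_0+D_1$, where $D_1$ holds the marked rates and $D_0$ is irreducible. Then $\mathbb E_h[x^N]=\pi_h^\top e^{(D_0+xD_1)L}\mathbf 1$ for a probability vector $\pi_h$. By the Perron–Frobenius and ergodic theorems, $P$ is forgetful, and $-\kappa(x)$ is the top eigenvalue of $D_0+xD_1$.

## 3. Engagement From No-Break Logs

### 3.1 A Closed-Form Guarantee

Put $x_p=(1-p)e^{-\sigma p}$.

**Lemma 3.1.** *For every user, horizon $T$ and $p\in(0,1]$,*

$$\mathbb E_p\big[e^{-p(A_T+\sigma N_T)}\big]=\mathbb E_0\big[x_p^{N_T}\big].$$

*Consequently,*

$$\mathrm{LTER}_T(p)\ \ge\ J_T(p):=-\frac1{pT}\log\mathbb E_0\big[x_p^{N_T}\big].$$

The proof is in Appendix B.1. Suppose the logged count has mean $m>0$ and finite variance, and define its *dispersion* $F_T=\operatorname{Var}(N_T)/m$. Expanding at $p=0$ gives

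$$T\,J_T(p)=(1+\sigma)m+\tfrac12\,pm\big(1-(1+\sigma)^2F_T\big)+o(p).$$

**Corollary 3.2.** *If $F_T<(1+\sigma)^{-2}$, then a single $p>0$ strictly increases engagement for every user consistent with the logs.*

For forgetful logs, $J_T(p)$ converges to

$$J(p)=\kappa(x_p)/p. \tag{2}$$

We set $J(0)=(1+\sigma)\bar c$, the long-term engagement without breaks. The maximum $J^*=\max_{p\in[0,1]}J(p)$ is attained (Appendix B.1).

### 3.2 The Sharp Bound at a Finite Horizon

At a fixed horizon, we can compute the exact worst case given the distribution of $N_T$. Let $s_k=\mathbb P_0(N_T>k)$. Define functions on $[0,\infty)$ by $U_{-1}\equiv1$ and

$$U_k(a)=\min\Big\{s_k,\ \int_0^a e^{-(a-y)}U_{k-1}(y)\,dy\Big\}. \tag{3}$$

**Theorem 3.3.** *For every user and every $p\in[0,1)$,*

$$\mathrm{LTER}_T(p)\ \ge\ B_T(p):=\frac{1+\sigma q}{T}\sum_{k\ge0}q^k\int_0^\infty e^{pa}\,dU_k(a). \tag{4}$$

*Some user with the same distribution of $N_T$ attains equality for all $p\in[0,1)$ at once.*

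The proof is in Appendix B.2. Applying Lemma 3.1 to the extremal user shows that $B_T\ge J_T$.

## 4. Learning Breaking Policies

Both bounds can be estimated from data. The learner then chooses the $p$ with the largest estimate. Proofs are in Appendix B.3.

### 4.1 From Many Short Logs

Take $n$ independent logs of length $T$, with empirical tail probabilities $\hat s_k$. Let $s_k^\pm=\hat s_k\pm\sqrt{\log(2/\eta)/(2n)}$, clipped to $[0,1]$. Run (3) with $s_k^+$ to obtain $U_k^+$. Define $\hat B_T$ by (4), with $\min\{U_k^+,s_k^-\}$ in place of $U_k$.

**Proposition 4.1.** *With probability at least $1-\eta$, we have $\mathrm{LTER}_T(p)\ge\hat B_T(p)$ for all $p\in[0,1)$. Moreover, $\liminf_{n}\hat B_T(p)\ge B_T(p)$ almost surely.*

Conditioning on features that are functions of $\omega$ yields another user. The procedure can therefore be run separately for each user segment.

### 4.2 From One Long Log

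Observe one user without breaks for $n$ windows of length $L=\sqrt{\log n}$, with counts $N^{(1)},\dots,N^{(n)}$. Put

$$\hat J(p)=-\frac1{pL}\log\Big(\frac1n\sum_{j}x_p^{N^{(j)}}\Big),$$

and let $\hat J(0)$ be the observed engagement rate. From then on, use the $\hat p$ that maximizes $\hat J$ on a fixed finite grid $\mathcal G\subset[0,1]$. Call this policy $\psi_n$.

**Proposition 4.2.** *Every user with a forgetful log law satisfies*

$$\liminf_{n\to\infty}\ \liminf_{T\to\infty}\mathrm{LTER}_T(\psi_n)\ge\max_{p\in\mathcal G}J(p).$$

## 5. Theoretical Guarantees

The bound $J^*$ uses only counts and only stationary policies. One might expect to improve it by using timestamps, or by placing breaks where the logs suggest they work best. Our main result shows that this is impossible.

**Theorem 5.1.** *Let $P$ be a forgetful log law, and let $p^\circ$ maximize $J$.*

*(a) Every user with log law $P$ satisfies $\liminf_{T}\mathrm{LTER}_T(p^\circ)\ge J^*$.*

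*(b) Some user with log law exactly $P$ satisfies $\limsup_{T}\sup_\psi\mathrm{LTER}_T(\psi)\le J^*$. The supremum is over all policies, including those that know $\Lambda$ and $\omega$.*

*Hence, writing $\mathrm{LTER}=\liminf_T\mathrm{LTER}_T$ and letting users range over those with log law $P$,*

$$\max_\psi\ \min_{\text{user}}\ \mathrm{LTER}\ =\ \min_{\text{user}}\ \sup_\psi\ \mathrm{LTER}\ =\ J^*.$$

Part (a) follows from Lemma 3.1. Part (b) is proved in Appendix B.4, by a construction with three steps.

**Detecting breaks privately.** The user passes visits through a hidden queue. By Burke's theorem, random breaks barely change the law of the served times. They do change the accumulated intensity $A$, which thus carries evidence of breaks that is almost invisible in the log.

**Keeping a debt.** The user records engagement in excess of $J^*$. As this debt grows, the user switches to quieter behavior, obtained by reweighting $P$ by $x_p^N$ for increasing $p$. At the highest level the user is silent, so no policy can make the debt unbounded.

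**Preserving the logs.** Without breaks, these quiet periods must be rare enough to fit inside the lower tail of $P$. A period of length $L$ costs a likelihood factor of about $e^{pJ(p)L}$. Engagement at rate $v$ during it supplies evidence $e^{pvL}$. The evidence covers the cost at every level precisely when $v$ exceeds $J^*$.

**Corollary 5.2.** *Let $P$ be forgetful. If $\kappa(x_p)>(1+\sigma)\bar c\,p$ for some $p\in(0,1]$, then that stationary policy raises long-term engagement for every user with log law $P$. Otherwise, there is a user with log law $P$ for whom no policy raises it.*

For $\sigma=0$, Poisson logs have $\kappa(x_p)=\bar c\,p$. So logs prove that breaks help exactly when their generating function, at some point of $[0,1)$, has a faster exponential decay than that of a Poisson process of the same rate.

## 6. Lotka-Volterra Users

The user in Theorem 5.1(b) is adversarial. We now check what logs reveal about the users of Saig and Rosenfeld, taking $\sigma=0$. Their dynamics are

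$$\dot\lambda=-\alpha\lambda+q\beta z\lambda,\qquad \dot z=\gamma z(1-z)-q\delta z\lambda,$$

with positive parameters. We assume $\beta>\alpha$. The equilibrium rate is $\lambda^*(p)=\frac{\gamma}{\delta q}\big(1-\frac{\alpha}{\beta q}\big)_+$, which is maximized at $p^*=(1-2\alpha/\beta)_+$.

**Setup.** These equations are the large-$K$ limit of the following user. Visits arrive at rate $K\lambda$. Between served visits, the state $y=(\lambda,z)$ follows the vector field $f=(-\alpha\lambda,\ \gamma z(1-z))$. A served visit adds $g(y)/K$, where $g=(\beta z,-\delta z)$. To keep the state bounded, we smoothly switch off the first coordinate of $g$ when $\lambda$ is well above all equilibria. The user starts at the no-break equilibrium.

**The phase transition.** A single logged statistic determines the optimal policy.

**Proposition 6.1.** *The limit $F=\lim_{T\to\infty}\lim_{K\to\infty}F_T$ equals $\alpha^2/(\beta-\alpha)^2$. Hence*

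$$p^*=\frac{(1-\sqrt F)_+}{1+\sqrt F}.$$

In particular, the LV condition $\beta/\alpha>2$ is the condition $F<1$ of Corollary 3.2.

**The size of the gain.** The formula for $p^*$ relies on the LV model, whereas the bound $B_T$ does not. Near the transition, little is lost by dropping the model.

**Proposition 6.2.** *Fix $\alpha,\gamma,\delta$. There are $c,C>0$ such that, whenever $0<p^*\le c$ and $1\le T\le c/(p^*)^2$,*

$$\liminf_{K\to\infty}B_T(p^*)/K\ \ge\ \lambda^*(p^*)-Cp^*/T.$$

The optimal equilibrium gain is $\lambda^*(p^*)-\lambda^*(0)=(p^*)^2\lambda^*(p^*)$. At $T=c/(p^*)^2$, the log law alone therefore certifies a fraction $1-O(p^*)$ of it. Both propositions are proved in Appendix B.5.

## 7. Discussion

We determined how much long-term engagement can be guaranteed from logs that contain no breaks. For forgetful logs the answer depends only on the generating function of the counts, and a stationary policy attains it. The LV phase transition is one instance of a general comparison with Poisson behavior.

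Our optimality statement is a worst-case one. A particular user may allow more than $J^*$, and experiments may discover this. Two questions remain open: the exact value for logs that are not forgetful, such as those with permanent churn, and the optimal sample complexity of certifying a given gain.

## A. Ethics and Limitations

Our guarantees concern engagement, which is not the same as well-being. A user who returns more often after being refused may be worse off. When $\sigma$ is small, the objective can even favor $p=1$.

Assumption (1) cannot be tested from no-break logs. It excludes prompts that annoy or persuade, and prompts that retrain the recommender, as in the field study of Luo et al. (2026). It also excludes deterministic return times, which appear in the discrete simulator of Saig and Rosenfeld.

Bursty logs may certify no gain. Our bounds depend on lower tails, which can take much data to estimate. Finally, Theorem 5.1(b) concerns logs of timestamps, and logged exogenous variables can strengthen the guarantee through conditioning.

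## B. Deferred Proofs

We use standard facts about intensities and time changes (Brémaud, 1981). Under the stationary policy $p<1$, served visits have intensity $q\Lambda_t$. Equivalently, after each served visit, the next occurs once $A$ has grown by an independent exponential variable of rate $q$. We call these variables the *clocks*. In particular, $\mathbb E_pN_T=q\,\mathbb E_pV_T$.

### B.1 The Closed-Form Guarantee

**Proof of Lemma 3.1.** Let $p<1$. Given $\omega$, a served history $t_1<\dots<t_n$ on $[0,T]$ has density $q^n\prod_i\Lambda_{t_i}\,e^{-qA_T}$. By (1), $\Lambda$ and $A$ are the same functions of $(\omega,H)$ for every $p$. Hence every nonnegative $\phi(\omega,H_T)$ satisfies

$$\mathbb E_p[\phi;\,N_T<\infty]=\mathbb E_0\big[\phi\,q^{N_T}e^{pA_T}\big]. \tag{5}$$

Taking $\phi=e^{-p(A_T+\sigma N_T)}$ gives the identity. For $p=1$, both sides of the identity equal $\mathbb P_0(N_T=0)$. Jensen's inequality gives the bound. ∎

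**The maximum of $J$ is attained.** The function $\kappa$ is bounded, nonincreasing and concave in $\log x$, so $J$ is continuous on $(0,1)$. It is upper semicontinuous at $1$ because $\kappa(x_p)\le\kappa(0)$. Bounded intensity gives $\mathbb E_hN/L\to\bar c$, so Jensen's inequality yields $\kappa(x)\le\bar c\log(1/x)$. Thus $J$ is also upper semicontinuous at $0$.

### B.2 The Finite-Horizon Bound

**Proof of Theorem 3.3.** Let $\Gamma_k$ be the value of $A$ at the $k$-th served visit. Set $\Gamma_0=0$, and set $\Gamma_k=\infty$ if $N_T<k$. Let $R_k(a)=\mathbb P_0(\Gamma_{k+1}\le a)$. Its limit as $a\to\infty$ is $s_k$.

Without breaks, $\Gamma_{k+1}$ is either $\infty$ or $\Gamma_k+E$, where $E$ is a unit exponential independent of $\Gamma_k$. Therefore

$$R_k(a)\le\min\Big\{s_k,\int_0^ae^{-(a-y)}R_{k-1}(y)\,dy\Big\}.$$

By induction, $R_k\le U_k$. Both have total mass $s_k$, so $dR_k$ is stochastically larger than $dU_k$. Comparing the densities of the first $k+1$ served times, as in (5), gives

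$$\mathbb P_p(N_T>k)=q^{k+1}\int e^{pa}\,dR_k(a)\ \ge\ q^{k+1}\int e^{pa}\,dU_k(a).$$

Summing over $k$ and multiplying by $(1/q+\sigma)/T$ proves (4).

For equality, put $s_{-1}=1$. Local integrability of $\Lambda$ gives $s_k<s_{k-1}$ whenever $s_{k-1}>0$. Hence $b_k=\min\{a:U_k(a)=s_k\}$ is finite. Consider the user who, after the $k$-th served visit at time $t_k<T$ (with $t_0=0$), visits at rate

$$(b_k-\Gamma_k)_+/(T-t_k)$$

until the next served visit or time $T$. For this user, $\Gamma_{k+1}=\Gamma_k+E$ when this sum is at most $b_k$, and $\Gamma_{k+1}=\infty$ otherwise. So $R_k=U_k$ for all $k$. The user has the required count distribution and attains (4). ∎

### B.3 Learning

**Proof of Proposition 4.1.** By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $1-\eta$ we have $s_k^-\le s_k\le s_k^+$ for all $k$. On this event, induction gives $U_k\le U_k^+$. Write $\hat U_k=\min\{U_k^+,s_k^-\}$. Then $\min\{U_k,s_k^-\}\le\hat U_k$, and both have mass $s_k^-$. Hence

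$$\int e^{pa}\,dU_k\ \ge\int e^{pa}\,d\min\{U_k,s_k^-\}\ \ge\int e^{pa}\,d\hat U_k .$$

This proves the first claim. Almost surely $s_k^\pm\to s_k$, so $\hat U_k\to U_k$ uniformly for each $k$. Fatou's lemma gives the second claim. ∎

**Proof of Proposition 4.2.** Fix $p>0$. Subtracting from each $x_p^{N^{(j)}}$ its conditional mean given earlier windows yields martingale differences bounded by 1. Their average has $L^2$ norm at most $n^{-1/2}=o(e^{-ML})$. Each conditional mean is at least $e^{-ML}$, and equals $e^{-L(\kappa(x_p)+o(1))}$ uniformly. So $\hat J(p)\to J(p)$ in probability. The same holds at $p=0$ by Definition 2.1.

Given the observed history $h$, the continuation is a user with log law $P_h$, whose $\omega$ is drawn from its posterior. Lemma 3.1 and Fatou's lemma give $\liminf_T\mathrm{LTER}_T(\psi_n)\ge\mathbb E J(\hat p)$. The right side tends to $\max_{\mathcal G}J$. ∎

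### B.4 The Least Favorable User

We first prove two lemmas about a single block of time $[0,L]$. In both, $\xi$ is the served path in the block, $N$ is its count, and $A$ is the intensity accumulated in the block.

**Lemma B.1 (Reweighting).** *Let $P_h$ have intensity $\lambda^P\le M$. Let $Q$ have density proportional to $\varphi(N)$ with respect to $P_h$, where $0\le\varphi\le1$ and $\varphi(0)>0$. Then $Q$ has an intensity $\lambda^Q$ with the following properties along every path.*

*(a) If $\varphi$ is nonincreasing, then $\lambda^Q\le Me^{ML}$, and $\lambda^Q_t=0$ whenever $\varphi(N_{t-}+1)=0$.*

*(b) If $\varphi\ge\varepsilon$, and $\varphi(k)=1$ for all $k>n$, then $\lambda^Q\le M/\varepsilon$ and $\int_0^L\lambda^Q\le ML+(n+1)\log(1/\varepsilon)$.*

*Proof.* Let $Z_t$ be the expectation of $\varphi(N)$ when the path up to $t$ is continued with intensity $\lambda^P$. Let $Z_t^+$ be the same expectation for the path before $t$ with a point added at $t$. Put $\lambda^Q_t=\lambda^P_tZ_t^+/Z_{t-}$, and put $\lambda^Q_t=0$ if $Z_{t-}=0$.

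Between points, conditioning on the next point gives $\dot Z=\lambda^P(Z-Z^+)$. So while $Z>0$,

$$\tfrac{d}{dt}\log Z=\lambda^P-\lambda^Q. \tag{6}$$

At a point, $Z$ is multiplied by $\lambda^Q/\lambda^P$. Thus $Z_L/Z_0$ is the likelihood ratio of the intensity $\lambda^Q$ to $\lambda^P$, and $\lambda^Q$ generates $Q$.

For (a), let $k=N_{t-}$. Then $Z_{t-}\ge e^{-ML}\varphi(k)$ and $Z_t^+\le\varphi(k+1)\le\varphi(k)$.

For (b), we have $Z,Z^+\in[\varepsilon,1]$. By (6), the integral of $\lambda^Q-\lambda^P$ over each gap between points is at most $\log(1/\varepsilon)$. It is zero once the count exceeds $n$. ∎

**Lemma B.2 (Hidden queue).** *Let $Q$ have a bounded intensity $\lambda^Q$, and let $0<p<1$. There is a user on $[0,L]$ with log law $Q$ and intensity at most $2\lambda^Q/q$, such that every $\phi\ge0$ satisfies*

$$\mathbb E_0\big[e^{p(A+\sigma N)}\phi(\xi)\big]\le2\int x_p^{-N}\phi\,dQ. \tag{7}$$

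*Proof.* We use Burke's theorem: a stationary M/M/1 queue with arrival rate 1 and service rate $R>1$ has a unit-rate Poisson departure process. Its stationary length equals $k$ with probability $(1-1/R)R^{-k}$.

Let $R=2/q$. Let $\omega$ consist of a unit-rate Poisson process $\Pi$ and an independent variable $Y$ with this stationary law. Put $u_t=\int_0^t\lambda^Q$, evaluated along the served path, and define

$$\Lambda_t=R\,\lambda^Q_t\,\mathbf 1\{Y+\Pi(u_t)>N_{t-}\}.$$

On the time scale $u$, served visits are the departures of an M/M/1 queue with initial length $Y$. The service rate is $R$ without breaks, and $qR=2$ under the policy $p$. The $k$-th served visit occurs when $u_t$ first reaches the $k$-th departure time. This map from departures to served paths does not depend on $p$, and it sends a unit-rate Poisson process to $Q$.

Without breaks the queue is stationary, so the log law is $Q$. At service rate 2, the stationary length equals $k$ with probability $2^{-k-1}$, while $\mathbb P(Y=k)\le2^{-k}$. The initial law is thus at most twice the stationary one. Applying Burke's theorem again, the law of $\xi$ under the policy $p$ is at most $2Q$.

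By (5), $\mathbb E_0[q^Ne^{pA}\phi]\le2\int\phi\,dQ$. Replacing $\phi$ by $x_p^{-N}\phi$ gives (7). ∎

**Proof of Theorem 5.1(b).** Fix $0<\varepsilon<1/4$. Steps 1–4 construct a user who limits every policy to $J^*+O(\varepsilon\log\frac1\varepsilon)$. Step 5 removes the error.

*Step 1: parameters.* Choose $c>\bar c$ with $(1+\sigma)c<J^*+\varepsilon$. This is possible because $J^*\ge J(0)$. For an integer $r\ge1$, put

$$p_i=(1-\varepsilon)^{r-i},\qquad x_i=x_{p_i},\qquad i=0,\dots,r.$$

Since $p^{-1}\log(1/x_p)\to1+\sigma$ as $p\to0$, we can take $r$ so large that

$$c\log(1/x_0)\le p_0(J^*+\varepsilon). \tag{8}$$

By forgetfulness, there is a block length $L\ge1$ such that, for all starting times, all histories $h$ and all $i$,

$$P_h(N>cL)\le\varepsilon,\qquad \mathbb E_h[x_i^N]\ge e^{-p_i(J^*+\varepsilon)L},\qquad e^{-p_0\varepsilon L}\le\tfrac1{12}. \tag{9}$$

From now on, $P_h$ denotes the law of the next block. Define

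$$\varphi_0(k)=\mathbf 1\{k\le cL\},\qquad \varphi_i(k)=x_i^k\,\mathbf 1\{k\le cL\}\quad(i\ge1).$$

Let $Q_i$ have density $d_i=\varphi_i(N)/\mathbb E_h\varphi_i(N)$ with respect to $P_h$. Since $x_r=0$, the law $Q_r$ is concentrated on the empty path. We claim that for all $i$,

$$d_0\le\frac1{1-\varepsilon},\qquad d_i\le e^{ML},\qquad d_i\le2e^{p_i(J^*+\varepsilon)L}\,x_i^N. \tag{10}$$

The first bound follows from (9), and the second from $P_h(N=0)\ge e^{-ML}$. For $i=0$, the third follows from (8). For $i\ge1$, both factors of $\varphi_i$ are nonincreasing in $N$, so they are nonnegatively correlated. This gives $\mathbb E_h\varphi_i(N)\ge\frac12\mathbb E_h[x_i^N]$, and (9) applies.

For $i<r$, let *mode $i$* be the user of Lemma B.2 for $Q_i$ and $p_i$. Let *mode $r$* have intensity zero. By Lemma B.1(a), in each of these modes and under every policy,

$$N\le cL,\qquad A\le 2LMe^{ML}/\varepsilon. \tag{11}$$

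By (7) and (10), mode $i$ satisfies

$$\mathbb E_0\big[e^{p_i(A+\sigma N)}\phi(\xi)\big]\le4e^{p_i(J^*+\varepsilon)L}\int\phi\,dP_h. \tag{12}$$

For $i=r$, the left side is $\int\phi\,dQ_r$, and (12) follows from (10) alone.

Finally, put $v=(J^*+2\varepsilon)/(1-\varepsilon)^2$. Choose $W$ larger than $vL$, larger than the bound on $A+\sigma N$ implied by (11), and so large that

$$2e^{-(1-\varepsilon)p_0W}\le\varepsilon e^{-ML}. \tag{13}$$

For a debt $D\ge0$, define its level and potential by

$$\ell(D)=\min\{\lfloor D/W\rfloor,r\},\qquad \Phi(D)=(1-\varepsilon)\int_0^Dp_{\ell(s)}\,ds.$$

*Step 2: the user.* We define the user block by block, with fresh hidden randomness in each block. The debt $D_j$ at time $jL$ will be a function of $\omega$ and the served history, with $D_0=0$. We maintain the invariant

$$\mathbb E_0\big[e^{\Phi(D_j)}\,\big|\,H_{jL}=h\big]\le2. \tag{14}$$

It holds for $j=0$. Suppose the user is defined up to time $jL$ and (14) holds. Choose a version of the conditional law of $D_j$ that satisfies (14) for every $h$, by using the point mass at zero on the exceptional null set. Let $w_i(h)$ be the probability it gives to $\ell(D_j)=i$.

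Markov's inequality and (13) give $1-w_0\le\varepsilon e^{-ML}$. Define

$$\varphi_*=1-\sum_{i\ge1}w_id_i-(1-3\varepsilon)w_0d_0.$$

Given $h$, this is a function of $N$, and it equals 1 when $N>cL$. By (10),

$$1\ \ge\ \varphi_*\ \ge\ 1-\varepsilon-\frac{1-3\varepsilon}{1-\varepsilon}\ \ge\ \varepsilon.$$

Its mean under $P_h$ is $3\varepsilon w_0$. Let $Q_*$ have density $\varphi_*/(3\varepsilon w_0)$. Let the *free mode* be the user whose intensity is the function $\lambda^{Q_*}$ of Lemma B.1.

In block $j$ the user acts as follows.

- If $\ell(D_j)=i\ge1$, use mode $i$.
- If $\ell(D_j)=0$, toss a hidden coin. Use the free mode with probability $3\varepsilon$, and mode 0 otherwise.

Set $G_j=0$ in the free mode, and $G_j=A+\sigma N$ in all other modes. Update the debt by

$$D_{j+1}=(D_j+G_j-vL)_+.$$

Every quantity used here is a function of $\omega$ and the served history, so this user has the form (1).

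*Step 3: the logs and the invariant.* Without breaks, the law of block $j$ given $H_{jL}=h$ is

$$\sum_{i\ge1}w_iQ_i+(1-3\varepsilon)w_0Q_0+3\varepsilon w_0Q_*=P_h.$$

So the log law is exactly $P$, provided that the invariant persists.

Condition on $h$ and $D_j$, and let $i=\ell(D_j)$. The free mode contributes at most $\int\phi\,\varphi_*\,dP_h/w_0\le2\int\phi\,dP_h$ to the expectation of $e^{p_iG_j}\phi(\xi)$. Adding (12) and using (9), we get

$$\mathbb E_0\big[e^{p_i(G_j-(J^*+2\varepsilon)L)}\phi(\xi)\,\big|\,h,D_j\big]\le6e^{-p_i\varepsilon L}\int\phi\,dP_h\le\frac12\int\phi\,dP_h. \tag{15}$$

The debt moves by at most $W$ in one block. So between $D_j$ and $D_{j+1}$, the slope of $\Phi$ lies in $[(1-\varepsilon)^2p_i,\ p_i]$. If $D_{j+1}>0$, it follows that

$$\Phi(D_{j+1})-\Phi(D_j)\le p_iG_j-(1-\varepsilon)^2p_ivL=p_i\big(G_j-(J^*+2\varepsilon)L\big).$$

If $D_{j+1}=0$, then $e^{\Phi(D_{j+1})}=1$. In both cases,

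$$e^{\Phi(D_{j+1})}\le1+e^{\Phi(D_j)}\,e^{p_i(G_j-(J^*+2\varepsilon)L)}.$$

Multiply by $\phi(\xi)$, and apply (15) and then (14). This gives

$$\mathbb E_0\big[e^{\Phi(D_{j+1})}\phi(\xi)\,\big|\,h\big]\le2\int\phi\,dP_h\qquad\text{for all }\phi\ge0.$$

Since $\xi$ has conditional law $P_h$, this is (14) for $j+1$.

*Step 4: engagement under any policy.* At level $r$ the user is silent, so the debt falls. At other levels it rises by at most $W$. Hence $D_j\le(r+1)W$ under every policy. Since $G_j\le vL+D_{j+1}-D_j$,

$$\sum_{j<n}G_j\le nvL+(r+1)W.$$

This bounds the total of $A+\sigma N$ over the blocks that are not free.

A block is free only if its coin permits this, which has probability $3\varepsilon$ under every policy. In a free block, Lemma B.1(b) gives $A\le ML+(cL+1)\log(1/\varepsilon)$. The expected number of visits served in free blocks is at most the expected intensity accumulated in them. Using $\mathbb E_\psi V_T=\mathbb E_\psi A_T$ and completing the last block, we obtain

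$$\mathbb E_\psi[V_T+\sigma N_T]\le v_\varepsilon T+C_\varepsilon,\qquad v_\varepsilon=v+3\varepsilon(1+\sigma)\Big(M+(c+1)\log\frac1\varepsilon\Big), \tag{16}$$

where $C_\varepsilon$ does not depend on $\psi$ or $T$. This argument also applies to policies that know $\Lambda$ and $\omega$. As $\varepsilon\to0$, we have $v_\varepsilon\to J^*$.

*Step 5: a single user.* The construction can start at any time, from any history, with zero debt and the same constants. Take $\varepsilon_k\to0$. Run the $k$-th construction on $[T_k,T_{k+1})$, an interval made of a whole number of its blocks. Choose $T_1=0$ and $T_k\ge k(C_{\varepsilon_1}+\dots+C_{\varepsilon_k})$ for $k\ge2$.

Each block still has conditional law $P_h$, so the log law is $P$. For $k\ge2$ and $T\in[T_k,T_{k+1})$, the additive constants in (16) sum to at most $T/k$. Therefore $\limsup_T\sup_\psi\mathrm{LTER}_T(\psi)\le J^*$. ∎

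### B.5 Lotka-Volterra Users

Write $X_s=f+(1-s)\lambda g$ for the mean vector field at breaking rate $s$. The no-break equilibrium is $y_0=(\lambda_0,z_0)$, where $z_0=\alpha/\beta$ and $\lambda_0=\gamma(1-z_0)/\delta$. The Jacobian of $X_0$ there is

$$\mathcal J=\begin{pmatrix}0&\beta\lambda_0\\-\delta z_0&-\gamma z_0\end{pmatrix}.$$

It has negative trace and positive determinant, so it is stable.

**Proof of Proposition 6.1.** We use the standard linear noise approximation. Fix $T$, and let $\tilde N_t=N_t-K\int_0^t\lambda_s\,ds$ and $\Delta_t=y_t-y_0$. Then

$$\Delta_t=\int_0^tX_0(y_s)\,ds+\frac1K\int_0^tg(y_{s-})\,d\tilde N_s.$$

The state is bounded, so the Burkholder–Davis–Gundy and Gronwall inequalities give $\mathbb E\sup_{t\le T}|\Delta_t|^4=O(K^{-2})$. Replacing $X_0(y)$ by $\mathcal J\Delta$ and $g(y)$ by $g(y_0)$ therefore causes an error of $L^2$ norm $O(1/K)$. Solving the resulting linear equation gives

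$$N_T-K\lambda_0T=\int_0^T\chi(T-s)\,d\tilde N_s+O_{L^2}(1),\qquad \chi(t)=1+\int_0^t\big(e^{\mathcal Js}g(y_0)\big)_1\,ds.$$

Hence $F_T\to\frac1T\int_0^T\chi^2$ as $K\to\infty$. This tends to $\chi(\infty)^2$ as $T\to\infty$, and

$$\chi(\infty)=1-\big(\mathcal J^{-1}g(y_0)\big)_1=\frac{\gamma z_0}{\delta\lambda_0}=\frac{\alpha}{\beta-\alpha}.\qquad∎$$

**Proof of Proposition 6.2.** Write $p=p^*$, so that $\beta=2\alpha/q$. The equilibrium of $X_p$ is $y_p=(\lambda^*,\frac12)$, where $\lambda^*=\beta\gamma/(4\alpha\delta)$. It satisfies $|y_p-y_0|\le Cp$. Constants below do not depend on $p$, $T$ or $K$.

Let $S$ be the positive definite solution of $\mathcal J^\top S+S\mathcal J=-2I$ at $\beta=2\alpha$, and write $|y|_S^2=y^\top Sy$. There is a fixed ball $\mathcal B$ around $(\gamma/(2\delta),\frac12)$ on which, for small $p$ and $s\in\{0,p\}$,

$$\nabla|y-y_s|_S^2\cdot X_s(y)\le-|y-y_s|^2.$$

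Let $b=\alpha^{-1}(1,\beta/\delta)$. On $\mathcal B$,

$$b\cdot g=0,\qquad \lambda+b\cdot f=\lambda^*-4\lambda^*\big(z-\tfrac12\big)^2.$$

Let $\phi$ be a quadratic with bounded coefficients. Without breaks, the process $(1-s)^{N_t}e^{K\phi(y(t))}$ has drift equal to its value times

$$K\big[\nabla\phi\cdot f+\lambda\big((1-s)e^{\nabla\phi\cdot g+O(1/K)}-1\big)\big]\le K\big[\nabla\phi\cdot X_s-s\lambda+C(\nabla\phi\cdot g)^2\big]+C. \tag{17}$$

Let $\mathcal E$ be the event that the state leaves $\mathcal B$ by time $T$. We apply (17) twice, stopping at this exit, with a small fixed $\theta>0$.

First take $s=0$ and $\phi=\theta|y-y_0|_S^2$. The bracket on the right is nonpositive, so $\mathbb P_0(\mathcal E)\le e^{CT-c_1K}$ for some $c_1>0$.

Next take $s=p$ and $\phi=\theta|y-y_p|_S^2-p\,b\cdot(y-y_p)$. For small $p$ the bracket is at most

$$-p\lambda^*+(-\theta+C\theta^2+Cp)\,|y-y_p|^2\le-p\lambda^*.$$

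Also $\phi(y_0)-\min\phi\le C_1p^2$ for some $C_1>0$. Hence

$$\mathbb E_0\big[q^{N_T};\mathcal E^c\big]\le e^{CT-Kp(\lambda^*T-C_1p)}.$$

Put $a=\lambda^*T-2C_1p$, which is positive for small $p$, and put $n=\lfloor qKa\rfloor$. The two estimates give

$$\mathbb P_0(N_T\le n)\le q^{-n}e^{CT-Kpa-C_1Kp^2}+e^{CT-c_1K}. \tag{18}$$

Now take any user with the same distribution of $N_T$. The event $\{N_T\le n\}$ is a fixed function of $\omega$ and the first $n+1$ clocks. Let $\Sigma$ be the sum of these clocks. Their likelihood ratio between the policies $p$ and $0$ is $q^{n+1}e^{p\Sigma}$. Under the policy $p$, we have $\Sigma\le Ka+K^{2/3}$ with probability $1-o(1)$. So, uniformly over such users,

$$\mathbb P_p(N_T\le n)\le q^ne^{Kpa+o(K)}\,\mathbb P_0(N_T\le n)+o(1).$$

Since $q\log q+p\le p^2$, we have $q^ne^{Kpa}\le e^{Kap^2+O(1)}$. Choose $c$ so small that $T\le c/p^2$ implies $ap^2<c_1$. Then (18) gives $\mathbb P_p(N_T\le n)\to0$, and so

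$$\mathbb E_pV_T=\mathbb E_pN_T/q\ge(1-o(1))Ka.$$

Applying this to the extremal user of Theorem 3.3 proves the claim. ∎
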